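# Sublinear Dimension Dependence for Full-Rank Gaussian Variational Inference with Price's Gradient Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian variational inference (VI) is usually carried out by stochastic gradient descent. For strongly log-concave targets in dimension $d$ with condition number $\kappa$, Kim et al. (2026) showed that Price's Hessian-based estimator reaches squared Wasserstein error $\epsilon$ in about $d\kappa/\epsilon+\kappa^2\log(1/\epsilon)$ iterations. We show that the Bures–Wasserstein algorithm they analyze becomes useful much earlier, for the same class of targets. After $\widetilde{\mathrm O}(\mathrm{poly}(\kappa)\sqrt{d/\epsilon})$ iterations, the law of a draw from its output is $\epsilon$-close to the optimal Gaussian in full-dimensional squared Wasserstein distance. A further $\mathrm O(\min\{k^2,d\}\kappa/\epsilon)$ iterations make any given $k$-dimensional marginal of the output accurate. For fixed $k$, the leading term therefore improves by a factor of $d$ with no loss in $\kappa$. Expectations of test functions, and the whole covariance in spectral norm, also need only $\widetilde{\mathrm O}(\sqrt d)$ iterations at fixed $\kappa$ and accuracy. Lower bounds show that the dependence on $d$ and $\epsilon$ is sharp for this algorithm, up to a logarithm.

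## 1. Introduction

Given a target $\pi\propto e^{-U}$ on $\mathbb R^d$, Gaussian VI seeks the Gaussian $q_*$ that minimizes $\mathrm{KL}(q,\pi)$. The gradient of this objective is an intractable expectation, so it is estimated by sampling. Two standard algorithms result. Stochastic proximal gradient descent (SPGD) updates a mean and a Cholesky factor (Domke, 2020; Domke et al., 2023). Stochastic proximal Bures–Wasserstein gradient descent (SPBWGD; Diao et al., 2023) discretizes the gradient flow of Lambert et al. (2022).

For $\mu$-strongly convex and $L$-smooth $U$, Kim et al. (2026) analyzed both algorithms with the Bonnet–Price estimator. Their bound for reaching $\mu\mathbb E\mathrm W_2(q_T,q_*)^2\le\epsilon$ has leading term $d\kappa/\epsilon$, where $\kappa=L/\mu$. Later work has concentrated on conditioning. Park et al. (2026) proved a $\kappa^{1-o(1)}$ query lower bound for the objective gap, and obtained acceleration when the Hessian varies little. Lai & Chen (2026) obtained a leading term of $\kappa_{\rm aff}^4d/\epsilon$, up to a logarithm, with an affine-invariant condition number. In the worst case, all these upper bounds are at least linear in $d/\epsilon$.

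The criterion $\mathbb E\mathrm W_2(q_T,q_*)^2$ adds up the errors of all the parameters. A fitted Gaussian, however, is used to draw samples, report marginals and compute expectations. Existing bounds allow the entire error to fall on the one quantity of interest.

We show that this does not happen for SPBWGD. Its error is the sum of a fluctuation of size $T^{-1/2}$ in each direction and a remainder of total size $\sqrt d/T$. This gives the complexities in Table 1, without sparsity or a bound on third derivatives. We also prove lower bounds that match in $d$, $k$ and $\epsilon$, up to a logarithm. A preliminary step removes the superlinear powers of $\kappa$ from the bound of Kim et al. for both algorithms.

**Table 1. Iteration complexities.**

| Algorithm | Quantity made at most $\epsilon$ | Iterations | Reference |
|---|---|---|---|
| SPBWGD | $\mu\mathbb E\mathrm W_2(q_T,q_*)^2$ | $\frac{d\kappa}\epsilon\log\frac1\epsilon+\kappa^3\log\frac{\Delta^2}\epsilon$ | Diao et al. (2023) |
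| Both | same | $\frac{d\kappa}\epsilon+\frac{\sqrt d\kappa^{3/2}\log(\kappa\Delta^2)}{\sqrt\epsilon}+\kappa^2\log\frac{\Delta^2}\epsilon$ | Kim et al. (2026) |
| Both | same | $\frac{d\kappa}\epsilon+\kappa\log\frac{\Delta^2}\epsilon$ | Theorem 1 |
| SPBWGD | $\mu\mathrm W_2(\mathbb Eq_T,q_*)^2$ | $T_0$ | Theorem 2(a) |
| SPBWGD | $\mu\mathbb E\mathrm W_2^2$ of a $k$-dimensional marginal | $\frac{\min\{k^2\kappa,\,kK,\,d\kappa\}}\epsilon+T_0$ | Theorem 2(b) |

*Note:* $\Delta$ is the scaled initial distance, $K$ is a polynomial in $\kappa$, and $T_0=K\sqrt d\,\{\epsilon^{-1/2}+\log(2+\Delta^2)\}$.

The closest ideas come from outside VI. Chen et al. (2024) and Lacker & Zhou (2025) bound the marginal bias of Langevin Monte Carlo under sparse or weak interactions. Dieuleveut et al. (2020) show, under higher-order smoothness, that the bias of stochastic gradient descent is of the order of the step size. We use the telescoping argument of weak error analysis (Talay & Tubaro, 1990), which Oprea et al. (2026) have applied to stochastic Wasserstein gradient iterations. Our main technical contribution is a dimension-free Hilbert–Schmidt estimate for derivatives of every order along the Bures–Wasserstein flow.

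## 2. Background

**Notation.** We write $|\cdot|$ for the Euclidean norm of any array. It is the Frobenius norm of a matrix and the Hilbert–Schmidt norm of a tensor. The operator norm is $\|\cdot\|_2$, and $\|Y\|_{L^2}=(\mathbb E|Y|^2)^{1/2}$. Parameters $\theta=(m,\Sigma)$ lie in the Euclidean space $\mathcal X=\mathbb R^d\times\mathbb S^d$, and $q_\theta=\mathrm{Normal}(m,\Sigma)$. For a scalar- or array-valued function $h$, set
$$\psi_h(\theta)=\int h\,\mathrm dq_\theta,\qquad \mathrm{Var}_\theta h=\int|h-\psi_h(\theta)|^2\,\mathrm dq_\theta .$$
Expectation given the first $t$ iterations is $\mathbb E_t$. The symbol $\lesssim$ hides a universal constant, and $\lesssim_\kappa$ hides a universal polynomial in $\kappa$. Neither hides any dependence on $d$.

### 2.1 Problem Setup

Up to a constant, the objective is $\mathcal F(\theta)=\mathcal E(\theta)-\frac12\log\det\Sigma$, with energy $\mathcal E=\psi_U$. Write $H=\nabla^2U$, $\bar g=\psi_{\nabla U}$ and $\bar H=\psi_H$. The identities of Bonnet and Price state that $D\mathcal E=(\bar g,\bar H/2)$. For the targets considered here, the minimizer $\theta_*$ is characterized by (Lambert et al., 2022)
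$$\bar g(\theta_*)=0,\qquad \bar H(\theta_*)=\Sigma_*^{-1}.\tag{1}$$

### 2.2 Proximal Algorithms with the Bonnet–Price Estimator

Write $\Sigma_t=C_tC_t^\top$ and $q_t=q_{\theta_t}$. Both algorithms draw $Z_t\sim q_t$, set $H_t=H(Z_t)$, and take the forward step
$$m_{t+1}=m_t-\gamma_t\nabla U(Z_t),\qquad C_{t+1/2}=(I-\gamma_tH_t)C_t .$$
The backward step uses $j_\gamma(x)=(x+\sqrt{x^2+4\gamma})/2$, the inverse of $c\mapsto c-\gamma/c$ on $(0,\infty)$. SPGD keeps the lower triangle of $C_{t+1/2}$ and applies $j_{\gamma_t}$ to its diagonal. SPBWGD applies $j_{\gamma_t}$ to the singular values of $C_{t+1/2}$. This is the usual JKO step in factor form, and it satisfies
$$\Sigma_{t+1}+\gamma_t^2\Sigma_{t+1}^{-1}=(I-\gamma_tH_t)\Sigma_t(I-\gamma_tH_t)+2\gamma_tI .\tag{2}$$

### 2.3 The Bures–Wasserstein Flow

For $v=(b,V)\in\mathcal X$, define $\Gamma_\theta v=(b,\,2(V\Sigma+\Sigma V))$. On Gaussians, $\mathrm W_2$ is the Riemannian distance of the norm $|\delta|_\theta^2=\langle\delta,\Gamma_\theta^{-1}\delta\rangle$. It is also the minimum of $|(m,C)-(m',C')|$ over square factors of the two covariances (Bhatia et al., 2019). We write $\Phi_s$ for the time-$s$ flow of
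$$G(\theta)=-\Gamma_\theta D\mathcal F(\theta)=(-\bar g,\ 2I-\bar H\Sigma-\Sigma\bar H).$$
By (2), SPBWGD satisfies
$$\theta_{t+1}=\theta_t+\gamma_tG(\theta_t)+\gamma_t\xi_t+\gamma_t^2\,(0,\ H_t\Sigma_tH_t-\Sigma_{t+1}^{-1}),\tag{3}$$
with centered noise
$$\xi_t=-\big(\nabla U(Z_t)-\bar g(\theta_t),\ (H_t-\bar H(\theta_t))\Sigma_t+\Sigma_t(H_t-\bar H(\theta_t))\big).$$

## 3. Theoretical Analysis

### 3.1 Theoretical Setup

Our assumption on the target is that of Kim et al. (2026).

**Assumption 1.** $U$ is twice differentiable and $\mu I\preceq\nabla^2U\preceq LI$, with $\mu>0$.

We call a deterministic schedule *admissible* if $0<\gamma_0\le1/(2L)$ and $0\le\gamma_{t+1}^{-1}-\gamma_t^{-1}\le\mu/2$ for all $t$. We write $s_t=\mu\sum_{i<t}\gamma_i$. The complexity bounds use the admissible two-stage schedule
$$\gamma_t=\big(\gamma_0^{-1}+\tfrac\mu2(t-t_*)_+\big)^{-1}.\tag{4}$$
Like the schedule of Kim et al., it is constant at first and then decays as $2/(\mu t)$. Let $\Delta^2=\mu\mathrm W_2(q_0,q_*)^2$ for SPBWGD, and $\Delta^2=\mu|(m_0,C_0)-(m_*,C_*)|^2$ for SPGD.

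### 3.2 Main Results

We begin with a bound on the total error, which the main theorem uses as an input.

**Theorem 1 (Total error).** *Under Assumption 1, SPBWGD and SPGD with any admissible schedule satisfy*
$$\mu\mathbb E\mathrm W_2(q_T,q_*)^2\le5\Delta^2e^{-s_T}+40\,d\kappa\,\mu\gamma_T .$$
*For (4) with $\gamma_0=1/(2L)$ and $t_*=\lceil2\kappa\log(2+10\Delta^2/\epsilon)\rceil$, this is at most $\epsilon$ once $T\ge t_*+160\,d\kappa/\epsilon$.*

*Proof.* See Appendix B.1. ∎

Compared with Kim et al., the step size is larger by a factor of order $\kappa$. Their middle term disappears, and $\kappa^2$ becomes $\kappa$.

We now state the main result. The mixture $\mathbb Eq_T$ is the law of a point obtained by running the algorithm and then drawing from $q_T$.

**Theorem 2 (Sublinear dimension dependence).** *There is a universal polynomial $K=K(\kappa)$ with the following property. Suppose Assumption 1 holds, $L^{-1}I\preceq\Sigma_0\preceq\mu^{-1}I$, and $0<\epsilon\le1$. Set*
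$$T_0=K\sqrt d\,\big\{\epsilon^{-1/2}+\log(2+\Delta^2)\big\}.$$
*Then SPBWGD with schedule (4), with $\gamma_0$ and $t_*$ chosen as in the proof, satisfies the following.*

*(a) If $T\ge T_0$, then $\mu\mathrm W_2(\mathbb Eq_T,q_*)^2\le\epsilon$ and $\mathrm{TV}(\mathbb Eq_T,q_*)^2\le\epsilon$.*

*(b) For every $P\in\mathbb R^{k\times d}$ with orthonormal rows,*
$$T\gtrsim\frac{\min\{k^2\kappa,\ kK,\ d\kappa\}}{\epsilon}+T_0\quad\Rightarrow\quad\mu\mathbb E\mathrm W_2(P_\#q_T,P_\#q_*)^2\le\epsilon .$$

*(c) If $T\ge K/\epsilon+T_0$, then $\mathbb E(\int h\,\mathrm dq_T-\int h\,\mathrm dq_*)^2\le\epsilon$ for every measurable $h:\mathbb R^d\to\mathbb R$ that is bounded by $1$ or is $\sqrt\mu$-Lipschitz.*

*(d) If $T\ge K/\epsilon+T_0$, then $\mathbb E\big[\mu\|m_T-m_*\|_\infty^2+\mu^2\|\Sigma_T-\Sigma_*\|_2^2\big]\le\epsilon\log^2(2d)$.*

*Proof.* See Appendix B.6. ∎

The condition on $\Sigma_0$ is met by $I/L$ and by $\nabla^2U(m_0)^{-1}$. For the quantities in (a) and (b), the theorem of Kim et al. gives the leading term $d\kappa/\epsilon$. Part (a) improves this quadratically in both $d$ and $1/\epsilon$. Part (b) recovers their leading term at $k=d$ and divides it by $d$ at $k=1$. Part (d) controls all coordinate means and all directional variances at once.

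The next result shows that the dependence on $d$, $k$ and $\epsilon$ is intrinsic to the algorithm.

**Theorem 3 (Lower bounds).** *Let $d\ge3$, $\mu=1/2$, $L=2$ and $q_0=\mathrm{Normal}((1,0,\dots,0),I)$. There are potentials $U_0,U_1$ satisfying Assumption 1, both with $q_*=\mathrm{Normal}(0,I)$, such that SPBWGD with any admissible schedule satisfies the following for all $T\ge1$.*

*(a) For $U_0$, we have $\mathrm W_2(\mathbb Eq_T,q_*)^2\gtrsim\min\{1,d/T^2\}$. The marginal on the first $k$ coordinates has $\mathbb E\mathrm W_2^2\gtrsim\min\{1,k/T\}$.*

*(b) For $U_1$ and $T\le d$, one of the first two coordinate marginals has $\mathbb E\mathrm W_2^2\gtrsim\min\{1,d/T^2\}$.*

*Proof.* See Appendix B.7. ∎

For $T>d$ we have $d/T^2\le k/T$. Hence, for $\epsilon$ below a universal constant, Theorem 2(a) requires $T\gtrsim\sqrt{d/\epsilon}$ and Theorem 2(b) requires $T\gtrsim k/\epsilon+\sqrt{d/\epsilon}$. At $\kappa=4$, these match the upper bounds except for the logarithmic term in $T_0$.

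### 3.3 Proof Sketch

Rescaling $x\mapsto\sqrt\mu\,x$ turns $(\mu,L,\gamma_t)$ into $(1,\kappa,\mu\gamma_t)$. **We take $\mu=1$ from now on, except in Appendix B.7.** Define
$$\mathcal K=\{\theta:\ (2\kappa)^{-1}I\preceq\Sigma\preceq2I\},\qquad\beta_t=\Delta e^{-s_t/2}+\sqrt d\,\gamma_t,\qquad\ell_t=\sqrt{\gamma_t}+\beta_t .$$
The convex set $\mathcal K$ contains $\theta_*$ and the iterates of Theorem 2, and the flow preserves it (Appendix A).

The total variance of $\xi_t$ can be of order $d$. We first show that no single direction carries much of it. Poincaré's inequality cannot show this, since $H$ need not be differentiable. Instead we recognize Price's estimator as a divergence and apply an inequality of Bellec & Zhang (2021).

**Lemma 1.** *Let $\theta\in\mathcal K$, $b\in\mathbb R^d$, $B\in\mathbb R^{d\times d}$ and $\phi(x)=b+B(x-m)$. Then*
$$\mathrm{Var}_\theta\big[b^\top\nabla U+\operatorname{tr}(B^\top H\Sigma)\big]\le\kappa\|\Sigma\|_2\Big\{\int\phi^\top H\phi\,\mathrm dq_\theta+\operatorname{tr}(\bar HB\Sigma B^\top)\Big\}.$$
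*In particular, $\mathrm{Var}_\theta[b^\top\nabla U+\operatorname{tr}(AH)]\lesssim_\kappa|b|^2+|A|^2$ for every matrix $A$, and $\mathbb E_t\langle v,\xi_t\rangle^2\lesssim_\kappa|v|^2$.*

*Proof.* See Appendix B.2. ∎

Nonlinear dynamics could still concentrate the noise in one direction. A function $f$ picks up a bias of about $\frac12\gamma_t^2\langle D^2f,\mathrm{Cov}\,\xi_t\rangle$ per step. An operator norm bound on $D^2f$ controls this by $d\gamma_t^2$, whereas a Hilbert–Schmidt bound gives $\sqrt d\gamma_t^2$. This motivates the following definition.

**Definition 1.** Let $\Lambda\ge1$, and let $\sigma\ge0$ be a constant or a bounded function on $\mathcal K$. A smooth array-valued map $\psi$ is *$(\sigma,\Lambda)$-tame* if $|D^n\psi(\theta)|\le\sigma(\theta)\,n!\,\Lambda^n$ for all $n\ge1$ and $\theta\in\mathcal K$.

**Lemma 2.** *There is a universal polynomial $K_1=K_1(\kappa)\ge1$ such that the following hold with $K_0=3\sqrt\kappa$ and $K_2=8K_0^2K_1^2$.*

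*(i) If $h$ grows at most linearly and $\mathrm{Var}_\theta h$ is bounded on $\mathcal K$, then $\psi_h$ is $(\sqrt{\mathrm{Var}_\theta h},\,4\kappa)$-tame.*

*(ii) For every $v\in\mathcal X$, the function $\langle v,G\rangle$ is $(|v|,K_1)$-tame.*

*(iii) If $\psi$ is $(\sigma,\Lambda)$-tame, then $D\psi$ is $(\Lambda\sigma,2\Lambda)$-tame, and $\psi\circ\Phi_s$ is $(e^{-s}\,\sigma\circ\Phi_s,\ \max\{K_2,4K_0\Lambda\})$-tame.*

*Proof.* See Appendix B.3. ∎

The coordinates $(m,\Sigma)$ matter in (ii). In them, the entropy contributes only the constant $2I$ to $G$.

Set $\bar K=8K_0K_2$. The next two lemmas concern SPBWGD with an admissible schedule and
$$\kappa^{-1}I\preceq\Sigma_0\preceq I,\qquad\gamma_0\le1/(16\bar K^2\sqrt d).\tag{5}$$

**Lemma 3.** *There is a random $\delta_t$, equal to $\gamma_t\xi_t$ times a scalar in $[0,1]$, such that $\theta_t+\delta_t\in\mathcal K$, $|\delta_t|\lesssim_\kappa\ell_t$, and*
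$$\theta_{t+1}=\Phi_{\gamma_t}(\theta_t+\delta_t)+\zeta_t,\qquad\|\zeta_t\|_{L^2}\lesssim_\kappa\gamma_t\beta_t .$$
*If $f$ is $(\sigma,\bar K)$-tame and $\eta=f(\theta_t+\delta_t)-f(\theta_t)$, then, with $\sigma=\sigma(\theta_t)$,*
$$|\mathbb E_t\eta|\lesssim_\kappa\sigma\sqrt d\,\gamma_t^2,\qquad\mathbb E_t|\eta|^2\lesssim_\kappa\sigma^2\gamma_t^2,\qquad\mathbb E_t|\eta-\gamma_tDf(\theta_t)\xi_t|^2\lesssim_\kappa\sigma^2\gamma_t^2\ell_t^2 .\tag{6}$$

*Proof.* See Appendix B.4. ∎

Summing these estimates along the flow gives the decomposition described in the introduction.

**Lemma 4.** *Let $\sigma$ be a constant, and suppose $\langle v,\psi\rangle$ is $(\sigma,2K_2)$-tame for every unit $v$. Set $f_t=\psi\circ\Phi_{s_T-s_t}$ and $\eta_t=f_t(\theta_t+\delta_t)-f_t(\theta_t)$. Then*
$$\psi(\theta_T)-\psi(\theta_*)=M+R,\qquad M=\sum_{t<T}(\eta_t-\mathbb E_t\eta_t),\qquad\|R\|_{L^2}\lesssim_\kappa\sigma\beta_T .$$
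*If $\psi$ itself is $(\sigma,2K_2)$-tame, then also $\|\psi(\theta_T)-\psi(\theta_*)\|_{L^2}\lesssim_\kappa\sigma\ell_T$.*

*Proof.* See Appendix B.5. ∎

To obtain a leading term linear in $\kappa$, we apply Lemma 4 a second time, to $Df_t$. This lets us replace the random coefficients of $M$ by their values at $\theta_*$. There, the noise covariance is at most $3\kappa$ times the Bures–Wasserstein Hessian of $\mathcal F$.

## 4. Discussions

The factor $d/\epsilon$ in the known complexity of SPBWGD comes from adding many small fluctuations. For fixed $\kappa$ and polynomially bounded $\Delta$, the algorithm gives accurate draws, marginals and expectations after $\widetilde{\mathrm O}(\sqrt d)$ iterations. At that time its total error can still be large.

The results have three limits. First, the gain in $d$ concerns the criteria of Theorem 2. For the total error, Theorem 3(a) with $k=d$ shows that this algorithm needs order $d/\epsilon$ iterations. Second, the polynomial $K$ produced by the proof has high degree, so Theorem 1 is the better bound for badly conditioned targets at moderate $d/\epsilon$. Third, Theorem 2 does not cover SPGD with a Cholesky factor, for which we lack dimension-free spectral bounds on the iterates.

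Theorem 3 is specific to SPBWGD. We do not know whether another algorithm can estimate the marginals of $q_*$ with $o(\sqrt d)$ queries.

## A. Auxiliary Results

### A.1 Inequalities from the Literature

Throughout, $z$ is a standard Gaussian vector.

**(F1)** (Bellec & Zhang, 2021, Theorem 2.2.) If $f:\mathbb R^d\to\mathbb R^d$ and $g:\mathbb R^d\to\mathbb R$ are square integrable under the law of $z$, together with their weak first derivatives, then
$$\mathrm{Var}[z^\top f-\operatorname{div}f-g]\le\mathbb E\big[|f-\nabla g|^2+\operatorname{tr}((Df)^2)\big].$$

**(F2)** (Gaussian Poincaré and concentration inequalities.) For Lipschitz $f$, we have $\mathbb E|f(z)-\mathbb Ef(z)|^2\le\mathbb E|Df(z)|^2$. If $f$ is real and $\Lambda$-Lipschitz, then $\mathbb E|f(z)-\mathbb Ef(z)|^6\lesssim\Lambda^6$.

**(F3)** (Talagrand, 1996.) For any law $p$, we have $\mathrm W_2(p,q_\theta)^2\le2\|\Sigma\|_2\mathrm{KL}(p,q_\theta)\le2\|\Sigma\|_2\,\chi^2(p,q_\theta)$.

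**(F4)** (Tropp, 2011.) Let $Y_t\in\mathbb S^n$ be martingale differences with $\|Y_t\|_2\le r$ and $\|\sum_t\mathbb E_tY_t^2\|_2\le r^2$ almost surely. Then $\mathbb P(\|\sum_tY_t\|_2\ge x)\le2n\exp\{-x^2/(2r^2+2rx/3)\}$. Integrating gives $\mathbb E\|\sum_tY_t\|_2^2\lesssim r^2\log^2(2n)$.

### A.2 Admissible Schedules

For a horizon $T$, let $\omega_t=e^{-(s_T-s_t)}$, so that $\omega_{t+1}\le2\omega_t$. Admissibility gives $\gamma_t/\gamma_{t+1}\le1+\gamma_t/2\le e^{\gamma_t/2}$. Hence, for $t\le T$ and $a>0$,
$$\max\Big\{\frac{\gamma_t}{\gamma_T},\frac{\beta_t}{\beta_T},\frac{\ell_t}{\ell_T}\Big\}\le\omega_t^{-1/2},\qquad\sum_{t<T}\gamma_t\omega_t^a\le\int_0^{s_T}e^{-a(s_T-s)}\,\mathrm ds\le\frac1a .\tag{7}$$

### A.3 The Metric and the Backward Step

Part (iii) below appears in Kim et al. (2026), and spectral bounds like (iv) are used by Diao et al. (2023). We give direct proofs.

**Lemma 5.**

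*(i) $\mathrm W_2(q_\theta,q_{\theta+\delta})\le2|\delta|_\theta$.*

*(ii) On $\mathcal K$, we have $\kappa^{-1}I\preceq\Gamma_\theta\preceq8I$ and $\frac13|\theta-\theta'|\le\mathrm W_2(q_\theta,q_{\theta'})\le2\sqrt\kappa\,|\theta-\theta'|$.*

*(iii) The backward step of SPBWGD is non-expansive in $\mathrm W_2$.*

*(iv) With an admissible schedule, SPBWGD preserves the bounds $\kappa^{-1}I\preceq\Sigma_t\preceq I$.*

*Proof.* (i) Along the segment $\theta+u\delta$, the covariance dominates $(1-u)\Sigma$. Thus $\Gamma_{\theta+u\delta}\succeq(1-u)\Gamma_\theta$, and the segment has length at most $|\delta|_\theta\int_0^1(1-u)^{-1/2}\mathrm du$.

(ii) If $\Sigma$ has eigenvalues $x_i$, then $\Gamma_\theta$ has eigenvalues $1$ and $2(x_i+x_j)$. This gives the first claim and, by (i), the upper bound on $\mathrm W_2$. For the lower bound, use $|CC^\top-C'C'^\top|\le2\sqrt2\,|C-C'|$.

(iii) The inverse of the backward step is $Y\mapsto X=Y-2\gamma I+\gamma^2Y^{-1}$ on $Y\succ\gamma I$. In an eigenbasis of $Y$, its differential multiplies entry $(i,j)$ by $c_{ij}=1-\gamma^2/(y_iy_j)$. Since $x_i=y_i(1-\gamma/y_i)^2\le c_{ij}^2y_i$, we have $c_{ij}^2/(x_i+x_j)\ge1/(y_i+y_j)$. So the inverse does not decrease Riemannian norms, and the backward step does not increase lengths.

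(iv) The singular values of $C_{t+1/2}$ lie between $(1-\gamma_t\kappa)\kappa^{-1/2}$ and $1-\gamma_t$. The increasing map $j_{\gamma_t}$ sends these endpoints to $\kappa^{-1/2}$ and $1$. ∎

### A.4 Contraction of the Flow

Let $\phi(x)=b+B(x-m)$ and $\delta=(b,B\Sigma+\Sigma B^\top)$. The map $\mathrm{Id}+u\phi$ sends $q_\theta$ to the Gaussian with parameter $\theta+u\delta+u^2(0,B\Sigma B^\top)$. Differentiating its energy twice at $u=0$ gives
$$D^2\mathcal E(\theta)[\delta,\delta]+\operatorname{tr}(\bar HB\Sigma B^\top)=\int\phi^\top H\phi\,\mathrm dq_\theta\ \ge\ |b|^2+\operatorname{tr}(B\Sigma B^\top).\tag{8}$$
For $v=(b,V)$ and $B=2V$, we have $\delta=\Gamma_\theta v$, and the last expression equals $\langle v,\Gamma_\theta v\rangle$.

The next lemma is the infinitesimal form of the contraction proved by Lambert et al. (2022).

**Lemma 6.** *The flow is smooth, exists for all $s\ge0$, and preserves $\mathcal K$. On $\mathcal K$, we have $\|D\Phi_s\|_2\le K_0e^{-s}$.*

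*Proof.* The field $G$ is smooth by Gaussian convolution. Along a trajectory, let $\Pi(s,r)$ be the propagator of $\dot x=-\bar Hx$ from time $r$ to time $s$. Its singular values lie in $[e^{-\kappa(s-r)},e^{-(s-r)}]$, and
$$\Sigma(s)=\Pi(s,0)\Sigma(0)\Pi(s,0)^\top+2\int_0^s\Pi(s,r)\Pi(s,r)^\top\mathrm dr .$$
This proves invariance. Since $\bar g$ grows at most linearly, the flow exists for all time.

Let $\delta=(b,S)$ solve the linearized equation $\dot\delta=-\Gamma_\theta D^2\mathcal E\,\delta-(0,\bar HS+S\bar H)$, and set $v=(b,V)=\Gamma_\theta^{-1}\delta$. Substituting $S=2(V\Sigma+\Sigma V)$ and the equation for $\dot\Sigma$ gives
$$\frac{\mathrm d}{\mathrm ds}|\delta|_\theta^2=2\langle v,\dot\delta\rangle-4\operatorname{tr}(V\dot\Sigma V)=-2D^2\mathcal E[\delta,\delta]-8\operatorname{tr}(\bar HV\Sigma V)-8|V|^2 .$$
By (8), this is at most $-2|\delta|_\theta^2$. Lemma 5(ii) converts the resulting decay to the Euclidean norm. ∎

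## B. Deferred Proofs

### B.1 Total Error (Proof of Theorem 1)

The function $e(m,C)=\mathbb EU(m+Cz)$ is $1$-strongly convex and $\kappa$-smooth on $\mathbb R^d\times\mathbb R^{d\times d}$, because $\mathbb E|a+Az|^2=|a|^2+|A|^2$ (Domke, 2020). Hence $\mathrm{Id}-\gamma_t\nabla e$ is $(1-\gamma_t)$-Lipschitz. Put $\tau_t=\operatorname{tr}(\bar H(\theta_t)\Sigma_t)$. The estimator $(\nabla U(Z_t),H_tC_t)$ is unbiased for $\nabla e$. By (F2), its variance is at most $2\mathbb E_t\operatorname{tr}(H_t\Sigma_tH_t)\le2\kappa\tau_t$.

Let $D_t=|(m_t,C_t)-(m_*,C_*)|$. For SPGD, $C_*$ is the Cholesky factor of $\Sigma_*$, and $D_t\ge\mathrm W_2(q_t,q_*)$. For SPBWGD, $C_*$ is the factor closest to $C_t$, and equality holds.

By (1), the exact forward step sends $C_*$ to $C_*-\gamma_tC_*^{-\top}$, which either backward step returns to $C_*$. Both backward steps are non-expansive in the corresponding distance: use Lemma 5(iii) for SPBWGD and $0\le j_\gamma'\le1$ for SPGD. Therefore
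$$\mathbb E_tD_{t+1}^2\le(1-\gamma_t)D_t^2+2\kappa\gamma_t^2\tau_t .$$
Next, $j_\gamma(x)^2\le x^2+2\gamma$ and $(I-\gamma_tH_t)^2\preceq(1-\gamma_t)I-\frac{\gamma_t}2H_t$. For both algorithms, this gives
$$\mathbb E_t\operatorname{tr}\Sigma_{t+1}\le(1-\gamma_t)\operatorname{tr}\Sigma_t-\tfrac{\gamma_t}2\tau_t+2\gamma_td .$$
Set $\mathcal L_t=\mathbb E[D_t^2+4\kappa\gamma_t\operatorname{tr}\Sigma_t]$. Since $\gamma_{t+1}\le\gamma_t$ and the terms in $\tau_t$ cancel,
$$\mathcal L_{t+1}\le(1-\gamma_t)\mathcal L_t+8d\kappa\gamma_t^2 .$$
Also $\operatorname{tr}\Sigma_0\le2\Delta^2+2d$, so $\mathcal L_0\le5\Delta^2+8d\kappa\gamma_0$. Unrolling and applying (7) yields
$$\mathcal L_T\le\omega_0\mathcal L_0+16d\kappa\sum_{t<T}\omega_t\gamma_t^2\le5\Delta^2e^{-s_T}+40d\kappa\gamma_T .$$
For the stated schedule, $s_T\ge t_*/(2\kappa)$ and $\gamma_T\le2/(T-t_*)$, so each term is at most $\epsilon/2$. ∎

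### B.2 Directional Variance (Proof of Lemma 1)

Let $C=\Sigma^{1/2}$ and $X=m+Cz$. Apply (F1) with
$$f(z)=CB^\top\nabla U(X),\qquad g(z)=\phi(X)^\top\nabla U(X)=z^\top f(z)+b^\top\nabla U(X).$$
Then $Df=CB^\top HC$ and $\nabla g-f=CH\phi$. Moreover, $z^\top f-\operatorname{div}f-g$ is the negative of the function in the lemma. Its variance is thus at most $\mathbb E|CH\phi|^2+\mathbb E|CHBC|^2$. The first claim follows from $H\Sigma H\preceq\kappa\|\Sigma\|_2H$. The other two follow by taking $B^\top=\Sigma^{-1}A$ and $B=2V$. ∎

### B.3 Derivative Bounds (Proof of Lemma 2)

**(i)** Let $\mathrm{He}_i$ be the $i$th Hermite tensor. Differentiating the Gaussian density gives
$$\nabla_m^i\psi_h=(\Sigma^{-1/2})^{\otimes i}\,\mathbb E[h(m+\Sigma^{1/2}z)\,\mathrm{He}_i(z)].$$
Bessel's inequality, applied to each component of $h$, then gives $|\nabla_m^i\psi_h|^2\le(2\kappa)^i\,i!\,\mathrm{Var}_\theta h$ for $i\ge1$. The density also satisfies $\nabla_\Sigma q_\theta=\frac12\nabla_m^2q_\theta$. Grouping the blocks of $D^n\psi_h$ by their number of covariance slots,
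$$|D^n\psi_h|^2=\sum_{i=0}^n\binom ni4^{-i}|\nabla_m^{n+i}\psi_h|^2\le(2n)!\,(2\kappa+\kappa^2)^n\,\mathrm{Var}_\theta h\le(n!)^2(4\kappa)^{2n}\,\mathrm{Var}_\theta h .$$

**(ii)** Fix $\theta\in\mathcal K$ and $v=(b,V)$, and let $h=b^\top\nabla U+2\operatorname{tr}(VH\Sigma)$. For variable $\theta'$,
$$\langle v,G(\theta')\rangle=2\operatorname{tr}V-\psi_h(\theta')-2\langle\psi_{HV}(\theta'),\Sigma'-\Sigma\rangle .$$
Part (i) and Lemma 1 bound the derivatives of $\psi_h$. At $\theta'=\theta$, the $n$th derivative of the last term is a sum of $n$ tensors, each of norm at most
$$2|D^{n-1}\psi_{HV}(\theta)|\le2\,(n-1)!\,(4\kappa)^{n-1}\kappa|V| .$$
Here we used $|HV|\le\kappa|V|$, together with (i) when $n\ge2$. This proves (ii).

**(iii)** The claim for $D\psi$ follows from $n+1\le2^n$. For the composition we use Cauchy's method of majorants.

Regard an $n$th derivative as a linear operator on the Hilbert tensor power $\mathcal X^{\otimes n}$. Part (ii) then says that $\|D^nG\|_2\le n!K_1^n$. For any smooth $F$, the chain rule reads
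$$\frac{D^n(F\circ\Phi_s)}{n!}=\sum_{i=1}^n\ \sum_{n_1+\dots+n_i=n}\frac{D^iF(\Phi_s)}{i!}\Big(\frac{D^{n_1}\Phi_s}{n_1!}\otimes\dots\otimes\frac{D^{n_i}\Phi_s}{n_i!}\Big)\mathrm{Sym}.\tag{9}$$
The indices $n_1,\dots,n_i$ are positive, and the symmetrization $\mathrm{Sym}$ is an orthogonal projection. Operator norms multiply under tensor products.

Fix $\theta\in\mathcal K$ and let $x_n=\sup_{s\ge0}e^s\|D^n\Phi_s(\theta)\|_2/n!$. Lemma 6 gives $x_1\le K_0$. For $n\ge2$, the tensor $D^n\Phi_s$ starts at zero, and its time derivative is given by (9) with $F=G$. The term $i=1$ generates the linearized flow, whose norm from time $r$ to time $s$ is at most $K_0e^{-(s-r)}$. Since $\int_0^se^{-(s-r)}e^{-ir}\mathrm dr\le e^{-s}$ for $i\ge2$, Duhamel's formula gives
$$x_n\le K_0\sum_{i=2}^nK_1^i\sum_{n_1+\dots+n_i=n}x_{n_1}\cdots x_{n_i}.$$
Let $\rho=1/\max\{K_2,4K_0\Lambda\}$ and $X_N=\sum_{n\le N}x_n\rho^n$. We claim that $X_N\le2K_0\rho$ for all $N$. This holds for $N=1$. If it holds for $N-1$, then $K_1X_{N-1}\le1/2$ and
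$$X_N\le K_0\rho+K_0\sum_{i\ge2}(K_1X_{N-1})^i\le K_0\rho+8K_0^3K_1^2\rho^2\le2K_0\rho .$$
Finally, apply (9) with $F=\psi$, and use $|AB|\le|A|\,\|B\|_2$:
$$\sum_{n\ge1}\frac{\rho^n|D^n(\psi\circ\Phi_s)(\theta)|}{n!}\le\sigma(\Phi_s\theta)\sum_{i\ge1}(2K_0\rho\Lambda e^{-s})^i\le e^{-s}\sigma(\Phi_s\theta).$$
Each term on the left obeys the same bound, which is the claim. ∎

### B.4 One-Step Estimates (Proof of Lemma 3)

Write $\gamma=\gamma_t$ and $\xi_t=(\xi^m,\xi^\Sigma)$. By Lemma 5(iv), $\|\xi^\Sigma\|_2\le2\kappa$. By (F2), $\mathbb E_t|\xi^m|^2\le\kappa^2d$, and $N=|\xi^m|-\mathbb E_t|\xi^m|$ satisfies $\mathbb E_tN^6\lesssim\kappa^6$. Thus $|\xi_t|\le3\kappa\sqrt d+|N|$.

Let $\delta_t$ be the projection of $\gamma\xi_t$ onto the centered ball of radius $r_t=3\kappa\sqrt d\,\gamma+\sqrt\gamma\le3\kappa\ell_t$. By (5), $r_t\le1/(2\bar K)\le1/(2\kappa)$, so $\theta_t+\delta_t\in\mathcal K$. Also,
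$$|\delta_t-\gamma\xi_t|\le(\gamma|N|-\sqrt\gamma)_+\le\gamma^2|N|^3 .\tag{10}$$
Together with Lemma 1, these facts give
$$|\mathbb E_t\delta_t|\lesssim_\kappa\gamma^2,\qquad\mathbb E_t|\delta_t|^2\lesssim_\kappa d\gamma^2,\qquad\mathbb E_t|A\delta_t|^2\lesssim_\kappa\gamma^2|A|^2\tag{11}$$
for every linear map $A$ on $\mathcal X$. The last bound follows by summing over the rows of $A$.

On $\mathcal K$, the field $G$ is $K_1$-Lipschitz and vanishes at $\theta_*$. Lemma 6 gives $|G(\Phi_s\theta)|=|D\Phi_s(\theta)G(\theta)|\le K_0|G(\theta)|$. Hence
$$|\Phi_\gamma(\theta_t+\delta_t)-\theta_t-\delta_t-\gamma G(\theta_t)|\lesssim_\kappa\gamma|\delta_t|+\gamma^2|\theta_t-\theta_*| .$$
The last term of (3) has norm $\lesssim_\kappa\gamma^2\sqrt d$. Theorem 1 and Lemma 5(ii) give $\|\theta_t-\theta_*\|_{L^2}\lesssim\Delta e^{-s_t/2}+\sqrt d$. Combining these bounds with (3), (10) and (11) proves the bound on $\zeta_t$.

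Since $|\delta_t|\le1/(2\bar K)$ and $\sigma$ is bounded, the Taylor series of $f$ at $\theta_t$ converges to $f(\theta_t+\delta_t)$. Therefore
$$|\eta-Df(\theta_t)\delta_t|\le|\delta_t|\,Y,\qquad Y=\sum_{n\ge2}\frac{(2\bar K)^{2-n}}{n!}\,\big|D^nf(\theta_t)[\delta_t,\cdot,\dots,\cdot]\big| .$$
The last bound of (11) and Minkowski's inequality give $\mathbb E_tY^2\lesssim_\kappa\sigma^2\gamma^2$. The first bound in (6) now follows from Cauchy–Schwarz and (11). The other two follow from $|\delta_t|\le r_t$, (10) and (11). ∎

### B.5 Error Decomposition (Proof of Lemma 4)

We have $f_t(\theta_t+\delta_t)=f_{t+1}(\theta_{t+1}-\zeta_t)$ and $f_0(\theta_*)=\psi(\theta_*)$. Telescoping gives the stated decomposition with
$$R=f_0(\theta_0)-f_0(\theta_*)+\sum_{t<T}\big\{\mathbb E_t\eta_t+f_{t+1}(\theta_{t+1})-f_{t+1}(\theta_{t+1}-\zeta_t)\big\}.$$
By Lemma 2(iii), $\langle v,f_t\rangle$ is $(\sigma\omega_t,\bar K)$-tame for every unit $v$. Taking suprema over $v$ shows that $f_t$ is $\sigma\omega_t\bar K$-Lipschitz and, by (6), that $|\mathbb E_t\eta_t|\lesssim_\kappa\sigma\omega_t\gamma_t\beta_t$. Thus (7) gives
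$$\|R\|_{L^2}\lesssim_\kappa\sigma\Big(\omega_0\Delta+\sum_{t<T}\omega_t\gamma_t\beta_t\Big)\lesssim\sigma\beta_T .\tag{12}$$
If $\psi$ itself is tame, then (6) and orthogonality of martingale differences give $\mathbb E|M|^2\lesssim_\kappa\sigma^2\sum_t\omega_t^2\gamma_t^2\le\sigma^2\gamma_T$. ∎

### B.6 Iteration Complexity (Proof of Theorem 2)

Steps 1–6 hold for every horizon $T$ and every admissible schedule satisfying (5).

**Step 1: test functions.** For $h$ as in (c), we have $\mathrm{Var}_\theta h\le2$ on $\mathcal K$. Lemmas 2(i) and 4 give
$$\mathbb E|\psi_h(\theta_T)-\psi_h(\theta_*)|^2\lesssim_\kappa\ell_T^2,\qquad\mathrm{TV}(\mathbb Eq_T,q_*)\lesssim_\kappa\beta_T .\tag{13}$$
The second bound uses $\mathbb EM=0$ and a supremum over $|h|\le1$.

**Step 2: the law of a draw.** Let $p_t$ and $p_t'$ be the Gaussians with parameters $\Phi_{s_T-s_t}(\theta_t)$ and $\Phi_{s_T-s_t}(\theta_t+\delta_t)$. For bounded $h$, apply (6) to $\psi_h\circ\Phi_{s_T-s_t}$, keeping the variable $\sigma$ from Lemma 2. This gives
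$$\Big|\int h\,\mathrm d(\mathbb E_tp_t')-\int h\,\mathrm dp_t\Big|\lesssim_\kappa\omega_t\sqrt d\,\gamma_t^2\,(\mathrm{Var}_{p_t}h)^{1/2}.$$
By duality in $L^2(p_t)$, we get $\chi^2(\mathbb E_tp_t',p_t)^{1/2}\lesssim_\kappa\omega_t\gamma_t\beta_t$. Then (F3) and joint convexity of $\mathrm W_2^2$ give $\mathrm W_2(\mathbb Ep_t',\mathbb Ep_t)\lesssim_\kappa\omega_t\gamma_t\beta_t$.

Lemmas 3, 5(ii) and 6 give the same bound for $\mathrm W_2(\mathbb Ep_{t+1},\mathbb Ep_t')$. They also give $\mathrm W_2(p_0,q_*)\lesssim_\kappa\omega_0\Delta$. Since $p_T=q_T$, summing as in (12) yields
$$\mathrm W_2(\mathbb Eq_T,q_*)\lesssim_\kappa\beta_T .\tag{14}$$

**Step 3: the covariance martingale.** From now on, $M$, $R$ and $\eta_t=(a_t,S_t)$ refer to Lemma 4 with $\psi=\mathrm{Id}$ and $\sigma=1$. We claim that, for every unit $u\in\mathbb R^d$,
$$\mathbb E_t(u^\top a_t)^2+\mathbb E_t|S_tu|^2\lesssim_\kappa\omega_t^2\gamma_t^2 .\tag{15}$$
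The first term is covered by (6). For the second, condition on the past and follow the flows started at $\theta_t$ and $\theta_t+\delta_t$. Mark the second flow by primes. With $\Pi$ as in Lemma 6, let $S(s)=\Sigma'(s)-\Sigma(s)$ and $\Omega(s)=\bar H'(s)-\bar H(s)$. Then $\dot S=-\bar H'S-S\bar H-\Omega\Sigma-\Sigma'\Omega$, so
$$S(s)=\Pi'(s,0)S(0)\Pi(s,0)^\top-\int_0^s\Pi'(s,r)\,(\Omega\Sigma+\Sigma'\Omega)(r)\,\Pi(s,r)^\top\mathrm dr .$$
For each fixed $y\in\mathbb R^d$, applying (6) to $\psi_{Hy}\circ\Phi_r$ gives $\mathbb E_t|\Omega(r)y|^2\lesssim_\kappa e^{-2r}\gamma_t^2|y|^2$. In the integrand, every factor to the right of $\Omega$ is deterministic given the past, and every factor to its left is bounded in operator norm. Also $\|S(0)\|_2\le2\kappa\gamma_t$. Hence
$$(\mathbb E_t|S(s)u|^2)^{1/2}\lesssim_\kappa\gamma_t\Big(e^{-2s}+\int_0^se^{-2(s-r)}e^{-r}\mathrm dr\Big)=\gamma_te^{-s}.$$
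Taking $s=s_T-s_t$ proves (15).

Summing (15) over $t$ and using (12), we find that for every fixed matrix $V$,
$$\|(\Sigma_T-\Sigma_*)V\|_{L^2}\lesssim_\kappa\ell_T|V| .\tag{16}$$
Now apply (F4) to the conditionally centered block matrices $\operatorname{diag}(a_t)\oplus S_t$. Their predictable variation is $\lesssim_\kappa\gamma_T$ by (15). Their norms are $\lesssim_\kappa\omega_t\ell_t\le\ell_T$ by Lemmas 3 and 6. Adding $R$ gives
$$\mathbb E\big[\|m_T-m_*\|_\infty^2+\|\Sigma_T-\Sigma_*\|_2^2\big]\lesssim_\kappa\ell_T^2\log^2(2d).\tag{17}$$

**Step 4: noise and curvature.** Write $\Gamma=\Gamma_{\theta_*}$ and $\mathcal A=D^2\mathcal F(\theta_*)$. We claim that, for every fixed $v=(b,V)$,
$$\mathbb E\langle v,\xi_t\rangle^2-3\kappa\,\mathcal A[\Gamma v,\Gamma v]\lesssim_\kappa\ell_t|v|^2 .\tag{18}$$
By Lemma 1, (8) and $\|\Sigma_t\|_2\le1$, we have $\mathbb E_t\langle v,\xi_t\rangle^2\le\kappa Q(\theta_t)$, where
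$$Q(\theta)=D^2\mathcal E(\theta)[\Gamma_\theta v,\Gamma_\theta v]+8\operatorname{tr}(\bar H(\theta)V\Sigma V).$$
For fixed $\delta=(a,S)$, we have $D\mathcal E[\delta]=\psi_h$ with $h=a^\top\nabla U+\frac12\operatorname{tr}(SH)$. Lemmas 1 and 2 therefore show that $\|D^2\mathcal E\|_2\lesssim_\kappa1$. They also show that $\theta\mapsto D^2\mathcal E(\theta)\delta$ is $(\sigma,8\kappa)$-tame with $\sigma\lesssim_\kappa|\delta|$. The first fact gives
$$|Q(\theta)-Q(\theta_*)|\lesssim_\kappa|v|\big\{|(\Sigma-\Sigma_*)V|+|(\bar H(\theta)-\bar H(\theta_*))V|+|(D^2\mathcal E(\theta)-D^2\mathcal E(\theta_*))\Gamma v|\big\}.$$
At $\theta=\theta_t$, each term in braces has $L^2$ norm $\lesssim_\kappa\ell_t|v|$, by (16) and Lemma 4 at horizon $t$.

It remains to bound $Q(\theta_*)$. Let $(b,S)=\Gamma v$, let $E=D^2\mathcal E(\theta_*)[\Gamma v,\Gamma v]$, and let
$$J=\operatorname{tr}\big((\Sigma_*^{-1}S)^2\big)=8|V|^2+8\operatorname{tr}(\Sigma_*^{-1}V\Sigma_*V).$$
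Then $\mathcal A[\Gamma v,\Gamma v]=E+J/2$, and (1) gives $Q(\theta_*)\le E+J$. Taking $B=\frac12S\Sigma_*^{-1}$ in (8) gives $E\ge-J/4$. Hence $Q(\theta_*)\le3(E+J/2)$, which proves (18).

Taking $B=2V$ in (8) also shows that $E+J/2\ge\langle v,\Gamma v\rangle$. Thus $\tilde{\mathcal A}=\Gamma^{1/2}\mathcal A\Gamma^{1/2}\succeq I$.

**Step 5: the leading term.** Fix $v$ with $\langle v,\Gamma v\rangle=1$, so that $|v|\le\sqrt\kappa$. Let $f_t=\langle v,\Phi_{s_T-s_t}\rangle$ and $v_t=Df_t(\theta_*)$. By Lemma 2(iii), $Df_t$ is $(\sqrt\kappa K_2\omega_t,2K_2)$-tame. Lemma 4 at horizon $t$ then gives $\|Df_t(\theta_t)-v_t\|_{L^2}\lesssim_\kappa\omega_t\ell_t$. With Lemma 1 and the last bound of (6), this yields
$$\big\|\langle v,\eta_t\rangle-\gamma_t\langle v_t,\xi_t\rangle\big\|_{L^2}\lesssim_\kappa\gamma_t\omega_t\ell_t .$$
Since $DG(\theta_*)=-\Gamma\mathcal A$, we have $\Gamma^{1/2}v_t=e^{-(s_T-s_t)\tilde{\mathcal A}}\,\Gamma^{1/2}v$. Diagonalizing $\tilde{\mathcal A}$ and using (7),
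$$\sum_{t<T}\gamma_t^2\,\mathcal A[\Gamma v_t,\Gamma v_t]\le\sup_{\lambda\ge1}\lambda\sum_{t<T}\gamma_t^2\omega_t^{2\lambda}\le\gamma_T\sup_{\lambda\ge1}\frac\lambda{2\lambda-1/2}\le\gamma_T .$$
Now $\mathbb E\langle v,M\rangle^2\le\sum_t\mathbb E\langle v,\eta_t\rangle^2$. Apply (18) to each $v_t$, noting that $|v_t|\lesssim_\kappa\omega_t$. We obtain
$$\mathbb E\langle v,M\rangle^2-6\kappa\gamma_T\lesssim_\kappa\sum_{t<T}\gamma_t^2\omega_t^2(\ell_t+\ell_t^2)\lesssim\gamma_T(\ell_T+\ell_T^2).\tag{19}$$

**Step 6: marginals.** Let $\mathsf P(a,S)=(Pa,PSP^\top)$. Lemma 5 in dimension $k$ gives
$$\mathrm W_2(P_\#q_T,P_\#q_*)\le2|\mathsf PM|_{\mathsf P\theta_*}+2\sqrt\kappa\,|R| .\tag{20}$$
Summing (15) over $t$ and over the $k$ rows of $P$ gives $\mathbb E|\mathsf PM|_{\mathsf P\theta_*}^2\lesssim_\kappa k\gamma_T$.

For a second bound, choose a basis $(\hat v_i)$ of $\mathbb R^k\times\mathbb S^k$ that is orthonormal for $\langle\cdot,\Gamma_{\mathsf P\theta_*}\cdot\rangle$. It has at most $2k^2$ elements, and $|\mathsf PM|_{\mathsf P\theta_*}^2=\sum_i\langle\mathsf P^\top\hat v_i,M\rangle^2$. Since $\mathsf P\Gamma\mathsf P^\top=\Gamma_{\mathsf P\theta_*}$, each $\mathsf P^\top\hat v_i$ is normalized as in Step 5. Thus (19) gives $\mathbb E|\mathsf PM|_{\mathsf P\theta_*}^2\le14k^2\kappa\gamma_T$ whenever $\ell_T$ is below a fixed inverse polynomial in $\kappa$.

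**Step 7: the schedule.** Let $K'$ be a sufficiently large polynomial in $\kappa$, and choose
$$\gamma_0=\frac1{16\bar K^2\sqrt d},\qquad t_*=\big\lceil\gamma_0^{-1}\log(2+K'\Delta^2/\epsilon)\big\rceil .$$
For $T\ge2t_*$, we have $\gamma_T\le4/T$ and $\beta_T^2\le2\epsilon/K'+32d/T^2$. Choose the polynomial $K$ large enough that $T\ge T_0$ implies
$$T\ge2t_*,\qquad\beta_T^2\le3\epsilon/K',\qquad\gamma_T\le1/K' .$$
Then (a) follows from (13) and (14). Parts (c) and (d) follow from (13) and (17), since $\gamma_T\le4\epsilon/K$ there. We also have $\ell_T^2\le8/K'$, so both bounds of Step 6 apply. With (20), they give the terms $kK$ and $k^2\kappa$ in (b). The term $d\kappa$ follows from Theorem 1, because $P$ is $1$-Lipschitz. ∎

### B.7 Lower Bounds (Proof of Theorem 3)

Here $\mu=1/2$, and we do not rescale. Put $\omega_t=\exp(-\sum_{t\le i<T}\gamma_i)$. The argument for (7) now gives $\gamma_t\le\gamma_T\omega_t^{-1/4}$ and $\sum_t\gamma_t\omega_t^a\le1/a$, at every horizon. Let
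$$p_t=\prod_{i<t}(1-\gamma_i),\qquad w_t=\frac{\gamma_tp_T}{p_{t+1}},\qquad\nu_t=\sum_{i<t}\gamma_i^2\Big(\frac{p_t}{p_{i+1}}\Big)^2 .$$
Then $\sum_{t<T}w_t=1-p_T$ and $\nu_t\le\min\{1,4\gamma_t\}$. Telescoping also gives $\sum_{i<t}(2\gamma_i-\gamma_i^2)(p_t/p_{i+1})^2=1-p_t^2$. Hence $\nu_t\ge\gamma_T(1-p_t)/2$ for $t\le T$. We realize the samples as $Z_t=m_t+\Sigma_t^{1/2}z_t$.

**(a)** Take $U_0=|x|^2/2$. Then $\Sigma_t=I$, and the mean iterate $m_t^0$ has law $\mathrm{Normal}(p_tm_0,\nu_tI)$. The two errors equal
$$p_T^2+d(\sqrt{1+\nu_T}-1)^2\qquad\text{and}\qquad p_T^2+k\nu_T .$$
By Cauchy–Schwarz, $\nu_T=\sum_tw_t^2\ge(1-p_T)^2/T$. Considering $p_T\ge1/2$ and $p_T<1/2$ separately proves (a).

**(b)** We couple one coordinate to the radius of the remaining ones.

*Construction.* Write $x=(x_1,x_2,y)$ with $y\in\mathbb R^n$ and $n=d-2$. Let $\varrho(y)=(|y|^2-n)/\sqrt n$. Fix a smooth nondecreasing $\chi$ with $\chi(u)=u$ on $[0,2]$ and $\chi'=0$ outside $[-1,3]$. With $z'$ standard Gaussian in $\mathbb R^n$, set
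$$\tilde U(x)=\sin(x_2)\,\{\chi(\varrho(y))-\mathbb E\chi(\varrho(z'))\},\qquad U_1=U_0+\alpha\tilde U,$$
where $\alpha>0$ is a small universal constant.

Where $\varrho\le3$, we have $|\nabla\varrho|\le4$, $|\nabla^2\varrho|=2$ and $\nabla^3\varrho=0$. So $F=(\nabla\tilde U,\nabla^2\tilde U)$ is bounded and Lipschitz, with universal constants. Parity and centering give $\mathbb EF(z)=0$. For small $\alpha$, Assumption 1 therefore holds, and (1) gives $q_*=\mathrm{Normal}(0,I)$.

Let $s=\sum_{t<T}\gamma_t$. If $s<2$, then $\mathbb Em_{T,1}=p_T\ge e^{-4}$, and we are done. So assume $s\ge2$. Then $\gamma_0\ge2/T$, and admissibility gives $\gamma_T\ge1/T\ge1/d$. In particular, $b_t=\min\{1,\sqrt d\,\gamma_t\}$ satisfies $b_t\ge\sqrt{\gamma_t}$ for $t\le T$.

*Comparison with the Gaussian target.* Run the chains for $U_0$ and $U_1$ with the same $z_t$. Let $e_t=(a_t,S_t)=(m_t-m_t^0,\Sigma_t-I)$. Lemma 5(iii) and (iv) give
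$$|\Sigma_{t+1}^{1/2}-I|\le(1-\gamma_t)|\Sigma_t^{1/2}-I|+\mathrm O(\alpha\gamma_t),$$
so $|S_t|\lesssim\alpha$. The updates and (2) then give
$$a_{t+1}=(1-\gamma_t)a_t-\gamma_t(\Sigma_t^{1/2}-I)z_t-\alpha\gamma_t\nabla\tilde U(Z_t),$$
$$S_{t+1}=(1-2\gamma_t)S_t-\alpha\gamma_t\{\nabla^2\tilde U(Z_t)\Sigma_t+\Sigma_t\nabla^2\tilde U(Z_t)\}+\mathrm O(\alpha\gamma_t^2),$$
where the last term is measured in Frobenius norm.

Let $\bar F(m)=\mathbb EF(m+z)$. Since $F$ is Lipschitz,
$$|\mathbb E_tF(Z_t)-\bar F(m_t^0)|\lesssim|e_t| .\tag{21}$$
Bessel's inequality gives $|D\bar F|\lesssim1$, so $\bar F(m_t^0)$ has variance $\lesssim\nu_t$ by (F2). Because $F$ does not depend on $x_1$, the mean of $\bar F(m_t^0)$ is $\mathbb EF(\sqrt{1+\nu_t}\,z)$. This has norm $\lesssim\min\{1,\sqrt d\,\nu_t\}$. Thus $\|\bar F(m_t^0)\|_{L^2}\lesssim b_t$.

For small $\alpha$, the recursions and (21) give
$$|\mathbb E_te_{t+1}|\le(1-\tfrac34\gamma_t)|e_t|+\mathrm O(\alpha\gamma_t)\{|\bar F(m_t^0)|+\gamma_t\}.$$
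The conditional variance of $e_{t+1}$ is $\mathrm O(\alpha^2\gamma_t^2)$. By convexity of the square,
$$\mathbb E|e_{t+1}|^2\le(1-\tfrac34\gamma_t)\mathbb E|e_t|^2+\mathrm O(\alpha^2\gamma_tb_t^2).$$
At horizon $t$ we have $b_i^2\le b_t^2\omega_i^{-1/2}$. Unrolling from $e_0=0$ therefore gives $\|e_t\|_{L^2}\lesssim\alpha b_t$.

*Bias of the second coordinate.* For $\nu\in[0,1]$,
$$\mathbb E\,\partial_2\tilde U(\sqrt{1+\nu}\,z)=e^{-(1+\nu)/2}\,\mathbb E\big[\chi(\varrho(z')+\nu|z'|^2/\sqrt n)-\chi(\varrho(z'))\big]\gtrsim\min\{1,\sqrt n\,\nu\}.$$
Indeed, the bracket is nonnegative, and it is at least $\min\{1,\sqrt n\,\nu\}$ on the event $0\le\varrho(z')\le1$. This event has positive probability for every $n$, with a positive limit by the central limit theorem.

Combining this with (21) and the lower bound on $\nu_t$, we find universal $c_1,c_2>0$ such that
$$\mathbb E\,\partial_2\tilde U(Z_t)\ge c_1(1-p_t)b_T-c_2\alpha b_t .$$
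We have $\sum_tw_tb_t\le2b_T\sum_t\gamma_t\omega_t^{3/4}\le3b_T$. Since $s\ge2$, we also have
$$\sum_{t<T}w_t(1-p_t)=1-p_T-p_T\sum_{t<T}\frac{\gamma_t}{1-\gamma_t}\ge1-e^{-s}(1+2s)\ge\frac14 .$$
Choose $\alpha\le c_1/(24c_2)$. Then
$$-\mathbb Em_{T,2}=\alpha\sum_{t<T}w_t\,\mathbb E\,\partial_2\tilde U(Z_t)\ge\frac{\alpha c_1}8\,b_T\gtrsim\min\{1,\sqrt d/T\}.$$
The expected squared Wasserstein error of the second marginal is at least $(\mathbb Em_{T,2})^2$, which proves (b). ∎
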